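# Strategy-Proof and Almost Stable Matching with Resource-Regional Caps and Short Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study incentives in college admissions with shared resources, such as dormitories, under the resource-regional caps of Garrido-Lucero, Sokolov, Loiseau and Mauras. There are $n$ students, each listing at most $L$ contracts, and $k$ resources, each ranking its applicants. We construct a randomized mechanism that is exactly strategy-proof for students and never violates a quota. With probability at least $1-1/n$, its outcome is stable with respect to college and resource rankings once $\tilde O((kLn)^{2/3})$ students, seats and resource units are removed. Removed students stay unmatched. Preferences and priorities are otherwise arbitrary, and colleges may have a single seat.

If resource quotas may also be exceeded, the total adjustment falls to $\tilde O(k^{1/3}(Ln)^{2/3})$. For constant $L$ this is sublinear for nearly linear $k$, whereas $k$ adjustments may be needed even without incentives. With one resource and lists of length four, deterministic strategy-proof mechanisms need $\Omega(n)$ adjustments, and randomized ones need $\Omega(\sqrt n)$.

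## 1 Introduction

This paper asks how much stability a strategy-proof admissions mechanism can offer when colleges share dormitories. We use the model of resource-regional caps (RRC) of Garrido-Lucero et al. (2025), in which a seat comes either with one unit of a regional resource or with none. Of the six mechanisms proposed there, the four that prevent direct envy can be manipulated. The only one that is strategy-proof in general, a serial dictatorship, ignores college priorities.

This difficulty is typical of matching with constraints. Strategy-proof and stable mechanisms are known for disjoint or nested regional caps (Kamada and Kojima, 2015, 2018) and for $M^\natural$-convex constraints (Kojima et al., 2018). Under general hereditary constraints, strategy-proofness and fairness conflict with very weak efficiency requirements (Cho et al., 2022, 2024). Seat quotas and resource quotas cross each other, so the positive results do not apply to RRC.

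We show that, for short lists and sufficiently few resources, the conflict concerns a vanishing fraction of every market. We let resources rank their applicants, an extension that Garrido-Lucero et al. propose for future work. We measure instability by the number of student deletions and unit quota changes needed to make a matching exactly stable.

Our mechanism, Sampled Resource Cutoffs (SRC), is exactly strategy-proof. The table gives the adjustments required for constant list length. Throughout, $\tilde O$ hides factors logarithmic in the size of the market.

| Mechanisms | Adjustments | Result |
|---|---|---|
| SRC, all quotas respected | $\tilde O((kn)^{2/3})$ | Theorem 1 |
| SRC, resource quotas may be exceeded | $\tilde O(k^{1/3}n^{2/3})$ | Theorem 1 |
| Any mechanism, $k\le n/3$ | at least $k$ | Proposition 3 |
| Deterministic and strategy-proof, $k=1$ | $\Omega(n)$ | Proposition 4 |
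| Randomized and strategy-proof, $k=1$ | $\Omega(\sqrt n)$ | Proposition 5 |

In the original model, which has no resource rankings, SRC yields a weakly stable and resource-efficient matching of the reduced market. The theorem also extends to regional caps with bounded but otherwise arbitrary overlaps. For fixed $k$ and $L$, a variant needs only polynomially many arithmetic operations.

Section 2 presents the model. Section 3 defines stability and states the impossibility results. Section 4 compares our approach with its closest predecessor. Section 5 studies cutoffs, Section 6 constructs the mechanism, and Section 7 concludes. Appendix A contains the proofs and Appendix B reviews further literature.

## 2 Model

There is a set $\mathcal S$ of $n\ge2$ **students**, a set $\mathcal C$ of **colleges**, and a set $\mathcal R$ of $k\ge1$ **resources**. College $c$ has a **quota** $q_c$ and a strict priority order $\succ_c$ over students. Resource $r$ has a quota $q_r$ and a **region** $C_r\subseteq\mathcal C$. An additional **empty resource** $r_0$ is unlimited and available everywhere. A **contract** is a triple $(s,c,r)$ with $r=r_0$ or $c\in C_r$. We put $N=\max\{n,|\mathcal C|,k+1\}$.

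Student $s$ has strict preferences $\succ_s$, given by an ordered **list** $P_s$ of at most $L$ acceptable pairs $(c,r)$. She prefers being unmatched to any unlisted pair. The bound $L\ge1$ applies to both true and reported lists. The profile $P=(P_s)_{s\in\mathcal S}$ is private, and everything else is public.

Each $r\in\mathcal R$ has **ranks** $\rho_r(s,c)\in\{1,\dots,n^2\}$ for $s\in\mathcal S$ and $c\in C_r$. Smaller ranks are better, and two different students never share a rank. Two cases are of particular interest.

- Ranks are **student-based** if $\rho_r(s,c)$ does not depend on $c$, as when a dormitory ranks students by need.
- Ranks are **college-based** if $s\succ_c s'$ implies $\rho_r(s,c)<\rho_r(s',c)$.

Any market can be given college-based ranks: set $\rho_r(s_i,c)=n(p-1)+i$ when $s_i$ is in position $p$ of $\succ_c$.

## 3 Matching and Stability

A **matching** $\mu$ is a set of contracts with at most one per student. We write $\mu_s,\mu_c,\mu_r$ for its contracts involving $s,c,r$. It is **feasible** if it respects all quotas, and **individually rational** if all its contracts are acceptable.

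### 3.1 Rank-Stable Matchings

**Definition 1.** A feasible, individually rational matching $\mu$ is **rank-stable** if no contract $(s,c,r)$ satisfies all of the following:

1. $(c,r)\succ_s\mu_s$.
2. $|\mu_c|<q_c$, or $c$ admits $s$ or a student of lower priority than $s$.
3. $r=r_0$, or $|\mu_r|<q_r$, or some $(s',c',r)\in\mu$ has $\rho_r(s,c)\le\rho_r(s',c')$.

In words, no student has a claim to both the seat and the resource of a contract she prefers. This follows the usual notion for common quotas (Biró et al., 2010).

We recall the notions of Garrido-Lucero et al. (2025). Let $(c,r)\succ_s\mu_s$. The contract $(s,c,r)$ **waste-blocks** $\mu$ if substituting it for $\mu_s$ is feasible. It **envy-blocks** $\mu$ if it can feasibly replace $\mu_s$ together with some $(s',c,r')\in\mu$ where $s\succ_c s'$. The envy is **direct** if $r\in\{r',r_0\}$ and **indirect** otherwise. A feasible, individually rational matching is:

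- **stable** if it has no blocking contract of either kind;
- **non-wasteful** if no contract waste-blocks it;
- **resource-efficient** if no student waste-blocks it at her own college;
- **weakly stable** if it has no direct envy and every waste-blocking contract involves an exhausted non-empty resource.

**Proposition 1.** *Under college-based ranks, a rank-stable matching is weakly stable and resource-efficient. Under student-based ranks, it is non-wasteful and has no indirect envy.*

### 3.2 Perturbations and Incentives

**Definition 2.** A **$d$-perturbation** of a market deletes some students and replaces the quotas by non-negative integers, so that the number of deletions plus the total absolute change in quotas is at most $d$. It is a **$d$-reduction** if no quota increases. A matching is **$d$-rank-stable** if it is a rank-stable matching of some $d$-perturbation.

The budget $d$ is a total over the whole market, and deleted students are unmatched.

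**Definition 3.** A **mechanism** maps profiles to lotteries over matchings. It is **strategy-proof** if, whatever the others report, each student's lottery under her true list first-order stochastically dominates her lottery under any other list.

Truthful reporting then maximizes expected utility for every utility function consistent with her preferences.

### 3.3 Impossibility Results

Stability in the original sense cannot be approximated, which is why we use ranks. This follows by replicating the students in an example of Kamada and Kojima (2017).

**Proposition 2.** *For every even $n$ there is a market with one resource in which no $d$-perturbation with $d<n/2$ has a stable matching.*

Rank-stability has its own limits. The next three results use student-based ranks.

**Proposition 3.** *For every $k\le n/3$ there is a market with $L=2$ that has no $d$-rank-stable matching for $d<k$.*

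In the next two statements, $d\ge1$ is an integer and $n$ is a multiple of $12$.

**Proposition 4.** *If $n\ge360d$, there is a market with $k=1$ and $L=4$ in which no deterministic strategy-proof mechanism returns a $d$-rank-stable matching at every profile.*

**Proposition 5.** *If $n\ge630d^2$, there is a market with $k=1$ and $L=4$ in which no strategy-proof mechanism returns a $d$-rank-stable matching with probability at least $1-1/n$ at every profile.*

## 4 Small Colleges: Comparison with Kannan et al. (2015)

Kannan et al. (2015) compute college cutoffs with differential privacy, so that no report has much influence on their distribution. In markets without shared resources, they obtain approximate stability, approximate college-optimality and approximate strategy-proofness for arbitrary preferences. Every college must be large.

We borrow the idea of choosing cutoffs privately, but apply it only to resources. Seats are allocated by deferred acceptance, so colleges may be small. The obstacle is that resource demand can then be extremely sensitive to one report.

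**Example 1.** For $1\le i<n$, student $s_i$ lists $(c_i,r_0)$ and then $(c_{i+1},r)$. Every college has one seat and prefers students with smaller indices. If a further student $s_0$ lists nothing, nobody uses $r$. If she lists $(c_1,r_0)$, all $n-1$ other students demand it.

We remove this sensitivity by truncating the lists of a few randomly chosen students, which interrupts all long rejection chains. A fixed-point argument then supplies cutoffs that nearly clear all resources. Finally, a rejection-sampling step cancels each student's remaining influence on the cutoffs at which she is served. This last step makes strategy-proofness exact.

## 5 Cutoffs

**Definition 4.** A **cutoff profile** is a vector $\theta\in\Theta=\{0,\dots,n^2\}^{\mathcal R}$. A contract $(s,c,r)$ is **open** at $\theta$ if $r=r_0$ or $\rho_r(s,c)\le\theta_r$, and **closed** otherwise.

Fix $\varepsilon\in(0,1]$ and put
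$$\gamma=\frac{\varepsilon}{L},\qquad \ell=\frac{80L^2\ln N}{\varepsilon}.$$
Each student independently receives a **cut** $\tau_s$. It equals each of $1,\dots,L$ with probability $\gamma$, and $\infty$ otherwise. Students with a finite cut are **ghosts**. They take part in the computation but will not be admitted.

**Definition 5.** Given the cuts, the **induced matching** $\nu(\theta,P)$ is the outcome of student-proposing deferred acceptance in which each student $s$ proposes, in order, the open contracts among her first $\tau_s$ entries. College $c$ holds its $q_c$ best applicants. Resource quotas are ignored. The **demand** for $r$ is $u_r(\theta,P)=|\nu_r(\theta,P)|$.

**Lemma 1.** *Fix the cuts and $\theta$, and let $s$ be a student who is not a ghost.*

*(a) No misreport gives $s$ a better outcome in the induced matching.*

*(b) If $s$ prefers an open contract $(s,c,r)$ to $\nu_s(\theta,P)$, then $c$ is filled with students of higher priority than $s$.*

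For $J\subseteq\mathcal S$, let $P^{-J}$ be the profile in which the lists of $J$ are emptied. Call the cuts **calm** for $P$ if
$$\|u(\theta,P')-u(\theta,P^{-J})\|_1\le (k+|J|)\,\ell/2 \tag{1}$$
for every $\theta$, every non-empty $J$, and every $P'$ that agrees with $P$ outside $J$.

**Lemma 2.** *For every $P$, the cuts are calm for $P$ with probability at least $1-2N^{-3}$.*

Given **targets** $z\in\mathbb R^{\mathcal R}$, define the **clearing error** $f=\sum_{r\in\mathcal R} f_r$ by
$$f_r(\theta,P)=\mathbf 1[\theta_r>0]\,\big(u_r(\theta,P)-z_r\big)^+ +\mathbf 1[\theta_r<n^2]\,\big(z_r-u_r(\theta,P)\big)^+ .$$
Excess demand counts unless the resource is entirely closed. A shortfall counts unless it is entirely open.

**Lemma 3.** *If the cuts are calm for $P$, then for any targets some $\theta\in\Theta$ has $f(\theta,P)\le2k\ell$.*

## 6 Mechanisms

### 6.1 Sampled Resource Cutoffs

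SRC has a **hard** version, with $K=k^2$, and a **soft** version, with $K=k$. Set
$$\varepsilon=10\Big(\frac{KL^2\ln^2N}{n}\Big)^{1/3},\qquad W=\frac{12k\ell\ln N}{\varepsilon},\qquad z_r=q_r-b,$$
where $b=W$ in the hard version and $b=0$ in the soft one. Let $\operatorname{dist}(P,P')$ be the number of students whose lists differ in $P$ and $P'$. If $\varepsilon>1$, SRC confirms nobody and returns the empty matching. Otherwise it proceeds as follows.

1. **Draw the cuts.** They determine $f$ and the score
$$F(\theta,P)=\max_{P'}\big\{f(\theta,P')-\ell\operatorname{dist}(P,P')\big\}.$$

2. **Draw the cutoffs.** Choose $\theta$ with probability $\pi(\theta\mid P)$ proportional to $\exp(-\varepsilon F(\theta,P)/\ell)$.

3. **Confirm students.** For each $s$ who is not a ghost, let
$$\kappa_s(\theta)=\min_{P'}\ \pi(\theta\mid P')\,\mathbf 1[F(\theta,P')\le W],$$
where $P'$ ranges over the profiles that agree with $P$ outside $\{s\}$, including $P$. Confirm $s$ independently with probability $\kappa_s(\theta)/\pi(\theta\mid P)$.

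4. **Assign.** Each confirmed student receives $\nu_s(\theta,P)$. All others are **excluded** and stay unmatched.

**Theorem 1.** *Consider any RRC market with ranks and lists of length at most $L$, and let*
$$d=200\,K^{1/3}(Ln\ln N)^{2/3}.$$

*(i) Both versions of SRC are strategy-proof.*

*(ii) Every outcome is individually rational and respects college quotas. The hard version always respects resource quotas. The soft version exceeds them by at most $d$ units in total.*

*(iii) At every profile, the outcome is $d$-rank-stable with probability at least $1-1/n$. In the hard version, the perturbation is a $d$-reduction.*

*(iv) Each student is excluded with probability at most $d/n$.*

Thus $d=o(n)$ in the hard version when $kL\ln N=o(\sqrt n)$, and in the soft version when $kL^2\ln^2N=o(n)$. For constant $L\ge2$, Proposition 3 shows that the second range of $k$ is the largest possible up to the logarithmic factor.

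Choosing college-based ranks and applying Proposition 1 gives a result for the original model.

**Corollary 1.** *In every RRC market with lists of length at most $L$, there is a strategy-proof, always feasible mechanism whose outcome is, with probability at least $1-1/n$, weakly stable and resource-efficient in a $200(kLn\ln N)^{2/3}$-reduction of the market.*

### 6.2 Computation and Overlapping Caps

The score $F$ involves a maximum over all profiles. This can be avoided when $k$ is small.

**Proposition 6.** *A variant of SRC satisfies Theorem 1 with $(k+1)d$ in place of $d$ and uses $N^{O(k+L)}$ operations, counting real arithmetic, exponentials and random draws as single operations.*

One may also let a contract carry a **bundle** of at most $\Delta$ resources, consuming one unit of each. Condition 3 of Definition 1 is then required for every resource in the bundle.

**Proposition 7.** *Theorem 1 holds for bundles with $\Delta d$ in place of $d$, provided $N$ is enlarged to be at least the number of college-bundle pairs.*

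Taking the bundle at $c$ to be the set of regions containing $c$ covers any system of regional caps in which each college lies in at most $\Delta$ regions. The regions need not be nested.

## 7 Conclusion

With short lists and sufficiently few resources, exact strategy-proofness is compatible with rank-stability for all but a vanishing fraction of any market. Under our measure of instability, randomization is necessary for this.

The guarantee is asymptotic, and its constants are too large for direct use. We have not determined the optimal exponent, which lies between $1/2$ and $2/3$ for one resource and constant $L\ge4$. Other open questions are whether the bound on list length can be removed, and whether hard quotas can be respected with nearly linearly many resources. Our lower bounds rely on given resource rankings and on deleted students being unmatched, so weaker notions may be cheaper to implement.

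## A Missing Proofs

*Proof of Proposition 1.* Suppose $(s,c,r)$ waste-blocks or envy-blocks a rank-stable $\mu$. It satisfies conditions 1 and 2 of Definition 1, so it fails condition 3. Hence $r$ is non-empty and exhausted, and the required unit comes from $\mu_s$ or from the displaced student.

Under student-based ranks, a unit held by $s$ would satisfy condition 3. So the displaced student holds $r$, and the block is direct envy.

Under college-based ranks, a unit held by a lower-priority student at $c$ would satisfy condition 3. So there is no direct envy, and $s$ already holds $r$, necessarily at another college. This gives weak stability and resource-efficiency. ∎

*Proof of Proposition 2.* Take two colleges of quota $2n$ sharing a resource of quota $n/2$. Half of the students form group $A$ and list $(c_1,r),(c_2,r)$. The others form group $B$ and list these pairs in reverse order. College $c_1$ ranks $B$ above $A$, and $c_2$ ranks $A$ above $B$.

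After fewer than $n/2$ adjustments, both groups are non-empty and neither college can be filled. The resource quota is positive and smaller than the number of remaining students. A non-wasteful matching therefore admits somebody, and admits students only to their first choices.

Say a member of $A$ is at $c_1$. An unmatched member of $B$ would envy her, so all of $B$ is at $c_2$. By the same argument all of $A$ is matched, which exceeds the resource quota. ∎

*Proof of Proposition 3.* Take two colleges $c,c'$ sharing a resource $r$, all with quota one. Student $s$ lists $(c,r)$. Student $s'$ lists $(c',r),(c,r_0)$. College $c$ prefers $s'$, while $r$ ranks $s$ first.

There are four feasible, individually rational matchings. In the sense of Definition 1, $(s',c',r)$ blocks $\emptyset$ and $\{(s',c,r_0)\}$, the contract $(s,c,r)$ blocks $\{(s',c',r)\}$, and $(s',c,r_0)$ blocks $\{(s,c,r)\}$.

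Take $k$ disjoint copies and add $n-3k$ students with empty lists. Each copy needs at least one adjustment. ∎

*Proof of Propositions 4 and 5.* Put $g=n/12$ and $a=4d+1$. Either hypothesis gives $g\ge30d\ge6a$.

**The market.** There are $3g$ blocks. Block $i$ has a student $v_i$, three helpers $h_{i,1},h_{i,2},h_{i,3}$, and four one-seat colleges $c_{i,0},\dots,c_{i,3}$. The priority order of these colleges begins $v_i,h_{i,3},h_{i,2},h_{i,1}$.

The resource $r$ covers all colleges and has quota $3g+4a$. It ranks all helpers first, followed by $v_1,\dots,v_{3g}$.

Set $w_i=1$ for $g<i\le g+2a$ and $w_i=0$ otherwise. Helper $h_{i,p}$ lists $(c_{i,p},r_0),(c_{i,p-1},r)$. Student $v_i$ has a type $x_i\in\{0,1\}$ and lists
$$(c_{i,x_i},r),\quad(c_{i,1-x_i},r),\quad(c_{i,1+w_i+x_i},r_0),\quad(c_{i,2+w_i-x_i},r_0).$$
Both types have the same set of two best contracts. Let $X=\sum_i x_i$.

**Almost stable matchings.** For each such profile and each $d$-rank-stable $\mu$, fix a perturbation in which $\mu$ is rank-stable. Call a block *intact* if none of its students is deleted and none of its college quotas changes. At most $d$ blocks are not intact.

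Let $T=3g$ if $r$ has a free unit in the perturbed market. Otherwise let $T$ be the largest $i$ such that $v_i$ holds $r$, or $0$ if there is none. Condition 3 holds for $v_i$ exactly when $i\le T$. If $T\ge1$, it also holds for all helpers.

In an intact block, $v_i$ has top priority. She therefore obtains her first choice if $i\le T$, and her third choice otherwise. Suppose she attends $c_{i,p}$. By downward induction, the helpers with index above $p$ obtain their first choices, so at most $p$ helpers use $r$. If $T\ge1$, helpers $h_{i,p},\dots,h_{i,1}$ are displaced in turn and obtain their second choices, so exactly $p$ do.

An intact block thus uses at most $1+x_i+w_i\mathbf 1[i>T]$ units, with equality if $T\ge1$. The usage of any other block differs from this expression by at most $3$. The resource quota changes by at most $d$, and it is exhausted if $T<3g$. Writing $\Phi=X+\sum_{i>T}w_i$, we obtain
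$$T\ge1\ \Rightarrow\ \Phi\le4a+4d<5a,\qquad T<3g\ \Rightarrow\ \Phi\ge4a-4d>3a .$$
This has four consequences.

- (A) If $X=0$, then $T=3g$.
- (B) If $X\le3a$ and $T>2g$, then $T=3g$.
- (C) If $X\ge3a$ and $T\ge1$, then $T>g$.
- (D) If $X=5a$, then $T=0$.

**Changing types.** Suppose the mechanism in question exists. Start with all types equal to $0$ and change $5a$ of them to $1$, one at a time. While $X<3a$, choose an index $i>2g$. Afterwards, choose an index $i\le g$. At least $g/2$ indices are available at each step.

Call an outcome *high* if it is $d$-rank-stable and has $T=3g$ when $X<3a$, or $T>g$ when $X\ge3a$. In a high outcome, $v_i$ obtains her first choice for every available index $i$ whose block is intact.

After the type of $v_i$ changes, she could still report her old list. By strategy-proofness, her probability of obtaining one of her two best contracts does not decrease. Any $d$-rank-stable outcome in which she obtains one has $T\ge i$, and is high by (B) or (C).

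For a deterministic mechanism, the first outcome is high by (A). Since $g/2>d$, we can always choose an intact block, so the outcome stays high. This contradicts (D) and proves Proposition 4.

For a randomized mechanism, the first outcome is high with probability at least $1-1/n$. By averaging, we can always choose $i$ so that the event "the outcome is high and block $i$ is not intact" has probability at most $2d/g=24d/n$. Each step then lowers the probability of a high outcome by at most $(24d+1)/n$. By (D),
$$n-1\le5(4d+1)(24d+1)\le625d^2,$$
which contradicts $n\ge630d^2$. ∎

We now use three classical facts about student-proposing deferred acceptance without resources. Its outcome is stable (Gale and Shapley, 1962). It does not depend on the order of proposals (McVitie and Wilson, 1971). No student obtains a better college by misreporting (Dubins and Freedman, 1981; Roth, 1982).

*Proof of Lemma 1.* A college that rejects a student remains filled with better students, so it rejects all her later proposals. The procedure is therefore classical deferred acceptance, with each student ordering colleges by their first open entry in her truncated list. She receives that entry at her assigned college.

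A student who is not a ghost thus receives her best open contract at that college. Any open contract she prefers is at a college higher in her induced order, so stability gives (b).

A misreport gives her either no contract, an unacceptable contract, or an open contract at a college no higher in her true induced order. This gives (a). ∎

*Proof of Lemma 2.* Fix $\theta$, a set $J$ of size $j\ge1$, and $P'$. Run deferred acceptance without $J$, reaching $\nu(\theta,P^{-J})$. Then let $J$ enter and continue one proposal at a time, reaching $\nu(\theta,P')$. Let $Y$ be the number of rejections in this second phase. At most $j+Y$ students change contracts, so the left side of (1) is at most $2(j+Y)$.

In both phases, reveal the cuts only as needed. When $s$ leaves her $i$-th entry, because it is closed or rejected, ask whether $\tau_s=i$. At that moment the history reveals only that $\tau_s\ge i$. The answer is therefore yes with conditional probability at least $\gamma$, and in that case she stops.

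Call a student *active* if she is unmatched and has not finished her truncated list. The second phase starts with at most $j$ active students. A proposal causes at most one rejection, so their number never increases. It decreases whenever a rejection is followed by a yes.

Hence $Y>t$ requires fewer than $j$ yes answers at the first $t$ rejections. Let $A_t$ count those answers, padding with independent coins of bias $\gamma$ if the process ends earlier. Then $\mathbb E[2^{-A_t}]\le(1-\gamma/2)^t$, and Markov's inequality gives
$$\Pr[Y>t]\le2^je^{-\gamma t/2}.$$

For $t=\lceil(6k+16Lj)\ln N/\gamma\rceil$, this is at most $2^jN^{-3k-8Lj}$. If $Y\le t$, then $j+1\le3j\ln N$ gives
$$2(j+Y)\le\frac{40L(k+j)\ln N}{\gamma}=(k+j)\,\ell/2 .$$

There are at most $N^{3k}$ cutoff profiles, $N^j$ sets $J$, and $(N^2+1)^{Lj}\le N^{3Lj}$ choices of their lists. The probability that (1) fails for some choice is at most
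$$\sum_{j\ge1}2^jN^{j-5Lj}\le\sum_{j\ge1}N^{-3j}\le2N^{-3}.\qquad∎$$

*Proof of Lemma 3.* Extend $u(\cdot,P)$ to a continuous map $\bar u$ on $[0,n^2]^{\mathcal R}$ by multilinear interpolation on unit cubes. Consider the map that sends $\theta$ to the projection of $\theta+z-\bar u(\theta)$ onto this box. By Brouwer's theorem it has a fixed point $\theta^*$, and
$$\theta_r^*>0\ \Rightarrow\ \bar u_r(\theta^*)\le z_r,\qquad \theta_r^*<n^2\ \Rightarrow\ \bar u_r(\theta^*)\ge z_r .$$

Let $\theta=\lfloor\theta^*\rfloor$. If $\theta_r>0$ then $\theta^*_r>0$, and if $\theta_r<n^2$ then $\theta^*_r<n^2$. Hence $f(\theta,P)\le\|u(\theta,P)-\bar u(\theta^*)\|_1$.

The vector $\bar u(\theta^*)$ is an average of vectors $u(\theta',P)$ with $\theta'-\theta\in\{0,1\}^{\mathcal R}$. Each rank belongs to at most one student. So for each such $\theta'$, the same contracts are open at $\theta$ and $\theta'$ outside a non-empty set $J$ of at most $k$ students. Thus $u(\theta,P^{-J})=u(\theta',P^{-J})$. Applying (1) twice gives $\|u(\theta,P)-u(\theta',P)\|_1\le2k\ell$, and averaging completes the proof. ∎

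*Proof of Theorem 1.* Note that $d=20\varepsilon n$. If $\varepsilon>1$, all claims hold by deleting every student. Assume $\varepsilon\le1$. The parameters satisfy
$$W=0.96\,(k/K)\,\varepsilon n\le\varepsilon n,\qquad kb\le\varepsilon n,\qquad n\ge\varepsilon n\ge1000\ln^2N. \tag{2}$$

**Strategy-proofness.** Fix the cuts and the reports of the students other than $s$. If $s$ is a ghost, she is unmatched whatever she reports.

Otherwise, the probability that $\theta$ is drawn and $s$ is confirmed equals $\kappa_s(\theta)$, which does not depend on her report. Every report therefore gives her the induced outcome at $\theta$ with the same weight $\kappa_s(\theta)$, and nothing with the remaining probability. By Lemma 1(a), her true list is weakly best at each $\theta$. Averaging over $\theta$ and the cuts proves (i).

**Quotas.** The outcome $\mu$ is a subset of $\nu(\theta,P)$, so it is individually rational and respects college quotas. If anyone is confirmed, then $f(\theta,P)\le F(\theta,P)\le W$.

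A resource with $\theta_r=0$ is unused. Any other resource has $u_r\le q_r-b+f_r$. In the hard version this is at most $q_r$. In the soft version the excesses sum to at most $W\le d$. This proves (ii).

**Few exclusions.** Suppose the cuts are calm for $P$. The clearing error is $1$-Lipschitz in demand for the norm $\|\cdot\|_1$. So (1) gives
$$|f(\theta,P')-f(\theta,P)|\le\big(k+\operatorname{dist}(P,P')\big)\ell \tag{3}$$
for all $\theta$ and $P'$. Hence $F(\theta,P)\le f(\theta,P)+k\ell$. Lemma 3 and the triangle inequality for $\operatorname{dist}$ give, respectively,
$$\min_\theta F(\theta,P)\le3k\ell,\qquad |F(\theta,P')-F(\theta,P)|\le\ell\ \text{ if }\operatorname{dist}(P,P')\le1. \tag{4}$$

The probability of drawing $\theta$ with $F(\theta,P)>W-\ell$ is therefore at most
$$N^{3k}\exp\!\big(-\varepsilon(W-4k\ell)/\ell\big)\le N^{-9k}e^{4k}\le N^{-3}.$$

Suppose that $F(\theta,P)\le W-\ell$. By (4), every $P'$ at distance at most one from $P$ has $F(\theta,P')\le W$. It also has $\pi(\theta\mid P')\ge e^{-2\varepsilon}\pi(\theta\mid P)$, since each weight and the sum of the weights change by a factor of at most $e^\varepsilon$. So each student who is not a ghost is confirmed with probability at least $1-2\varepsilon$.

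Overall, a student is excluded with probability at most $3\varepsilon+3N^{-3}\le4\varepsilon$. This proves (iv).

By Chernoff's bound and (2), there are more than $2\varepsilon n$ ghosts with probability at most $e^{-\varepsilon n/3}\le N^{-3}$. Given calm cuts and $\theta$ as above, the same bound applies to the event that more than $4\varepsilon n$ other students are excluded. So with probability at least $1-5N^{-3}\ge1-1/n$, we have $f(\theta,P)\le W$ and the number $m$ of excluded students is at most $6\varepsilon n$.

**Rank-stability.** On this event, delete the excluded students, and lower each college quota by the number of them that it admits in $\nu(\theta,P)$. Set
$$q'_r=\begin{cases}|\mu_r|&\text{if }\theta_r<n^2,\\ \max\{q_r,|\mu_r|\}&\text{if }\theta_r=n^2.\end{cases}$$
Then $\mu$ is feasible in the new market. Suppose a remaining student $s$ prefers $(c,r)$ to $\mu_s$.

- If the contract is open, Lemma 1(b) shows that $c$ is filled with higher-priority students, also under its new quota. Condition 2 fails.
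- If it is closed, then $\theta_r<\rho_r(s,c)\le n^2$. So $r$ is exhausted in the new market, and every contract in $\mu_r$ has rank at most $\theta_r$. Condition 3 fails.

Thus $\mu$ is rank-stable in the new market.

It remains to count the adjustments. If $\theta_r<n^2$, then $|q_r-u_r|\le b+f_r$. This includes the case $\theta_r=0$, where $u_r=0$. If $\theta_r=n^2$, then $(u_r-q_r)^+\le f_r$. Since $\sum_r(u_r-|\mu_r|)\le m$, resource quotas change by at most $m+kb+W$ in total.

Deletions and college quotas contribute at most $2m$. By (2), the total is at most $3m+kb+W\le20\varepsilon n=d$. In the hard version no quota increases, by (ii). This proves (iii). ∎

*Proof of Proposition 6.* Use $F=f$, and replace $\ell$ by $(k+1)\ell$ in the definitions of $\pi$ and $W$. The proof of Theorem 1 needs only that $F\ge f$ and that (4) holds for calm cuts. With the new value of $\ell$, (4) follows from Lemma 3 and (3). The quantities $W$ and $b$ grow by a factor $k+1$, which gives the stated bound.

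The mechanism now runs deferred acceptance once for each cutoff profile, student and alternative list. There are at most $N^{3k+1+3L}$ such runs. ∎

*Proof of Proposition 7.* Call a contract open if it meets the cutoff of every resource in its bundle, and replace $\ell$ by $\Delta\ell$. A change of contract now moves demand by at most $2\Delta$ in $\|\cdot\|_1$, so Lemmas 1–3 hold with the same proofs.

In the proof of Theorem 1, a closed contract fails condition 3 at a resource whose cutoff it misses. Each excluded student frees at most $\Delta$ units, and $W$ and $b$ grow by a factor $\Delta$. The adjustments total at most $(2+\Delta)6\varepsilon n+2\Delta\varepsilon n\le\Delta d$. ∎

## B Related Literature

Aziz et al. (2024) develop the cutoff stability on which direct-envy stability is modelled. Nguyen and Vohra (2018) restore stability by changing capacities, and Csáji (2025) does so for common quotas. Their changes are bounded for each quota, but their procedures do not give exact strategy-proofness. Csáji (2026) shows that finding near-feasible stable matchings with couples is PPAD-hard.

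Azevedo and Budish (2019) study strategy-proofness in the limit, with finitely many types. Hashimoto (2018) approximates continuum mechanisms by exactly incentive-compatible ones as supplies grow. Theorem 1 assumes neither a distribution of types nor large college quotas.

Several of our tools come from earlier work. Step 2 of SRC is the exponential mechanism of McSherry and Talwar (2007). The score $F$ is a Lipschitz envelope, in the spirit of the extensions used for privacy by Kasiviswanathan et al. (2013). Immorlica and Mahdian (2005) and Kojima and Pathak (2009) analyze rejection chains by deferred decisions. Their randomness comes from preferences, whereas in Lemma 2 it comes from the mechanism.

Nissim et al. (2012) turn privacy into exact truthfulness by mixing in a mechanism that punishes misreports. Step 3 instead equalizes probabilities across reports, and is closer in purpose to the consensus estimates of Goldberg and Hartline (2003).
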